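# When can seasons sustain cooperation? An exact criterion for the hybrid pollution-control game with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an $n$-player pollution-control differential game with periodic regime shifts. Abatement costs are quadratic, a convex linear-quadratic damage is borne in fixed shares, and coalitions use affine feedback strategies. Marginal damage is required to stay non-negative along play. A player is called *dominant* at a date if its share of the current abatement capacity and its share of the damage add up to more than one.

Suppose that every damage share is below $1/3$. If nobody is ever dominant, then no transfers can keep the grand coalition together, at any date and in any environment. If somebody is dominant during some season, however short, then in a suitable seasonal environment a time-consistent agreement deters every coalition from leaving at every date. The bound $1/3$ is sharp.

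For every $n$, there are also patient players who differ only by a shift of their calendars and whose grand coalition is stable without transfers, while noncooperation costs an arbitrarily large multiple of cooperation.

## 1. Introduction

Free riding is the main obstacle to agreements on transboundary pollution. In the standard models only a few countries form a stable coalition, unless there is little to gain from it (Carraro and Siniscalco, 1993; Barrett, 1994). In the autonomous differential game with identical players and quadratic damage, Rubio and Casino (2005) found numerically that only bilateral agreements are stable.

Larger coalitions have been obtained from non-quadratic costs (Karp and Simon, 2013), catastrophic thresholds (Barrett, 2013), strong asymmetry with transfers (Finus and McGinty, 2019), and endogenous duration or delay of the agreement (Battaglini and Harstad, 2016; Kováč and Schmidt, 2021). Grabisch et al. (2026) give a recent review.

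Production, damage and natural decay all vary over the year. Optimal pollution control with periodic switching was treated by Gromov et al. (2022). Wu, Tur and Ye (2025) considered a seasonal game of three players. They introduced the *sustainably-cooperative optimality principle*, which consists of the allocations under which nobody gains by leaving the grand coalition alone. Their damage is linear, in contrast to the autonomous games of Fanokoa et al. (2011) and Su and Parilina (2023), and they left the case of $n$ heterogeneous players for future work.

With linear damage and constant technologies, seasons turn out to have no effect on whether this principle is empty (Remark 2). We therefore allow convex damage and seasonal technologies, and we ask three questions:

1. Can seasons make the grand coalition of many players stable?
2. For which groups of players is this possible?
3. Can such an agreement be time-consistent, free of transfers and worth much?

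The answers below concern affine feedback equilibria in *regular* environments, meaning those in which marginal damage stays non-negative along play.

1. If all damage shares are below $1/3$ and no player is ever dominant, the principle is empty at all dates, whatever the seasonal pattern of decay and damage (Theorem 1).
2. If some player is dominant at some date, there is an environment in which one allocation deters all coalitional deviations at all dates (Theorem 2). This environment has a short, highly sensitive season followed by fast self-purification. The two results combine into an exact criterion (Theorem 3).
3. If identical and sufficiently patient players are dominant in turn, such an environment exists in which no transfers are needed. For suitable calendars, the ratio of noncooperative to cooperative cost is arbitrarily large (Theorem 4).
4. In these environments the principle is time-consistent, and it is strongly time-consistent from a suitable signing date (Proposition 1).

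The positive results use a known effect: an agent who contributes to a public good early can shift the burden to one who contributes later (Varian, 1994; see Fershtman and Nitzan, 1991, for feedback strategies). To our knowledge, it is new that seasons turn this effect into a stable grand coalition, and that nothing else in this model can do so when all shares are below $1/3$.

Section 2 states the model. Section 3 describes the equilibria and compares marginal costs across coalition structures. Section 4 analyzes environments with a short sensitive season. Section 5 proves the main theorems, Section 6 gives an example, and Section 7 concludes.

## 2. The model

Let $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ emits at rate $v_i$, and the pollution stock follows

$$\dot z=\sum_{i\in N}\xi_i(t)v_i-\delta(t)z,\qquad z(0)=z_0 .$$

With discount rate $\rho>0$, player $i$ maximizes

$$\int_0^\infty e^{-\rho t}\Big[a_i(t)v_i\big(b_i(t)-\tfrac12v_i\big)-q_iD(t,z)\Big]dt,\qquad D(t,z)=\tfrac12\gamma(t)z^2+\alpha(t)z+\beta(t).$$

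All coefficients are right-continuous and piecewise constant, with a common period. We assume $\xi_i,a_i,b_i,\delta>0$, $\gamma\ge0$ and $(\alpha,\gamma)\not\equiv0$.

The *damage shares* satisfy $q_i\ge0$ and $\sum_iq_i=1$. Players with $q_i=0$ are myopic in the sense of Wu et al. (2025). We call $(\xi_i,a_i,b_i)$ the *calendar* of player $i$, and $(\delta,D,z_0)$ the *environment*.

As is usual in linear-quadratic games, the controls are unconstrained. In the environments that we construct, equilibrium emissions lie in $(0,b_i]$.

Define the abatement $u_i=\xi_i(b_i-v_i)$, the *capacity* $k_i=\xi_i^2/a_i$, and the unabated inflow $B=\sum_i\xi_ib_i$. Up to a constant, player $i$ minimizes the cost

$$\int_0^\infty e^{-\rho t}\Big[\frac{u_i^2}{2k_i}+q_iD\Big]dt,\qquad \dot z=B-\delta z-\sum_iu_i .$$

For $S\subseteq N$ put $k_S=\sum_{i\in S}k_i$, $q_S=\sum_{i\in S}q_i$ and $c_S=k_Sq_S$. Write $K=k_N$ and $\bar k_i=K-k_i$. A prime always denotes $\partial/\partial z$.

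**Definition 1.** Player $i$ is *dominant* at date $t$ if

$$\frac{k_i(t)}{K(t)}+q_i>1 .$$

Equivalently, $c_{\{i\}}(t)>c_{N\setminus\{i\}}(t)$.

## 3. Strategies under an arbitrary coalition structure

### 3.1. Feedback equilibria

A coalition structure $\pi$ is a partition of $N$, and each block minimizes the joint cost of its members. We write $\pi_0=\{N\}$ for cooperation and $\pi_i=\{\{i\},N\setminus\{i\}\}$ for the structure in which player $i$ free rides.

An *equilibrium* under $\pi$ is a family

$$V_S=\tfrac12X_S(t)z^2+Y_S(t)z+W_S(t),\qquad S\in\pi,$$

with bounded, locally absolutely continuous coefficients and $X_S\ge0$, such that

$$\rho V_S-\partial_tV_S=D+\tfrac12c_SP_S^2+P_Sf^\pi,\qquad P_S=V_S',\qquad f^\pi=B-\delta z-\sum_{R\in\pi}c_RP_R. \tag{1}$$

Member $i$ of $S$ abates $u_i=k_iq_SP_S$. The stock follows $\dot z=f^\pi$, and the cost of $S$ in the subgame starting at $(t,z)$ is $C_S^\pi=q_SV_S$. We write $C_N=C_N^{\pi_0}$.

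Equation (1), multiplied by $q_S$, is the Hamilton–Jacobi–Bellman equation of $S$. Completing the square shows that these strategies are mutual best replies in every subgame, among controls with $\int e^{-\rho t}u_i^2\,dt<\infty$.

Put $m_S=\sum_{R\in\pi,\,R\ne S}c_RX_R$. Differentiating (1) in $z$ gives

$$(\rho+\delta+m_S)P_S-\partial_tP_S-f^\pi P_S'=D'. \tag{2}$$

In terms of coefficients, (1) reads

$$\begin{aligned}
-\dot X_S&=\gamma-(\rho+2\delta+c_SX_S+2m_S)X_S,\\
-\dot Y_S&=\alpha-(\rho+\delta+m_S)Y_S+X_S\Big(B-\sum_Rc_RY_R\Big),\\
-\dot W_S&=\beta-\rho W_S+\tfrac12c_SY_S^2+Y_S\Big(B-\sum_Rc_RY_R\Big).
\end{aligned} \tag{3}$$

### 3.2. Regular environments

A quadratic function describes damage only where it increases. The next definition keeps play in that range.

**Definition 2.** An environment, together with a choice of equilibria under $\pi_0,\dots,\pi_n$, is *regular* if there is a bounded, locally absolutely continuous function $\underline z$ with $\underline z(0)<z_0$ such that, for almost all $t$,

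$$D'(t,\underline z(t))\ge0,\qquad \dot{\underline z}(t)\le f^{\pi_i}(t,\underline z(t))\quad(i=0,\dots,n).$$

We then put $\Omega=\{(t,z):z>\underline z(t)\}$.

**Remark 1.** The usual specifications are regular.

(a) Let $\gamma\equiv0$ and $\alpha\ge0$. Then, under every structure,

$$P_S=h(t):=\int_t^\infty e^{-\int_t^s(\rho+\delta)}\alpha(s)\,ds,$$

and any sufficiently negative constant serves as $\underline z$.

(b) Let $\alpha\ge0$ and $z_0>0$. Then $\underline z=0$ works whenever the inflow $\sum_i\xi_iv_i$ at zero stock is non-negative.

Equilibria with this property exist for all $\gamma$ and $\delta$ if the calendars are constant and $K\alpha\le(\rho+\delta)B$. To see this, put $\bar X=\max\gamma/\rho$ and $\bar Y=(\max\alpha+B\bar X)/\rho$. The polytope

$$0\le X_S\le\bar X,\qquad 0\le Y_S\le\bar Y,\qquad \sum_Sc_SY_S\le B$$

is invariant under (3) in backward time, as one checks on each face using $\sum_Sc_S\le K$. Brouwer's theorem gives a periodic solution in it.

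Call $f(t,z)$ a *drift* if it is affine in $z$, has bounded coefficients and satisfies $f'\le-\delta$. In a regular environment, call a drift *inward* if $f(t,\underline z)\ge\dot{\underline z}$.

**Lemma 1.** Let $f$ be a drift and let $\kappa(t)\ge\rho$ be bounded. Let $g$ be a polynomial in $z$ with bounded, locally absolutely continuous coefficients, and put $F=\kappa g-\partial_tg-fg'$. Then

$$g(t,z)=\int_t^\infty e^{-\int_t^s\kappa}F(s,\phi(s))\,ds,\qquad \dot\phi=f(s,\phi),\quad\phi(t)=z. \tag{4}$$

Suppose moreover that $f$ is inward. If $F\ge0$ on $\Omega$, then $g\ge0$ on $\Omega$. If $F\ge cD'$ on $\Omega$ for a constant $c>0$, then $g>0$ on $\Omega$.

*Proof.* The path $\phi$ is bounded, so (4) follows by integrating the derivative of $e^{-\int_t^s\kappa}g(s,\phi(s))$. If $f$ is inward, then $\frac{d}{ds}(\phi-\underline z)\ge f'\cdot(\phi-\underline z)$, so paths starting in $\Omega$ stay there. Finally, $D'\ge0$ on $\Omega$, with strict inequality whenever $(\alpha,\gamma)\ne0$. ∎

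We also use the following fact repeatedly. Each time section of $\Omega$ is a half-line unbounded above, so an inequality between affine functions on $\Omega$ implies the same inequality between their slopes.

### 3.3. Partial cooperation without a dominant player

In this subsection the environment is regular and no player is ever dominant.

**Lemma 2.** Under $\pi_i$ we have $0<P_{\{i\}}\le P_{N\setminus\{i\}}$ on $\Omega$.

*Proof.* Write $S=\{i\}$ and $R=N\setminus\{i\}$, so that $c_S\le c_R$. By (3), the difference $G=X_R-X_S$ satisfies

$$(\rho+2\delta+c_SX_S+c_RX_R)G-\dot G=(c_R-c_S)X_SX_R\ge0 .$$

Thus $G\ge0$ by (4), and hence $m_S=c_RX_R\ge c_SX_S=m_R$.

Equation (2) and Lemma 1 give $P_S>0$. The difference $g=P_R-P_S$ satisfies

$$(\rho+\delta+m_R)g-\partial_tg-f^{\pi_i}g'=(m_S-m_R)P_S\ge0,$$

so $g\ge0$. ∎

Denote the marginal costs of the free rider, of the coalition it leaves, and of the grand coalition by

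$$r_i=(C_{\{i\}}^{\pi_i})',\qquad p_i=(C_{N\setminus\{i\}}^{\pi_i})',\qquad \lambda=C_N' .$$

Put $r=\sum_ir_i$ and $\mathcal Ag=(\rho+\delta)g-\partial_tg-(B-\delta z)g'$. Then (2) becomes

$$\mathcal Ar_i+k_ir_ir_i'+\bar k_i(r_ip_i)'=q_iD', \tag{5}$$

$$\mathcal Ap_i+\bar k_ip_ip_i'+k_i(r_ip_i)'=(1-q_i)D', \tag{6}$$

$$\mathcal A\lambda+K\lambda\lambda'=D'. \tag{7}$$

These functions belong to $n+1$ different games. We compare them all with the marginal cost $\mu$ of a fictitious planner who has the full capacity $K$ but counts only two thirds of the damage:

$$\mathcal A\mu+K\mu\mu'=\tfrac23D'. \tag{8}$$

Equation (8) has a periodic affine solution with $\mu'\ge0$. Indeed, the Riccati equation for the slope leaves $[0,\max\gamma/\rho]$ invariant in backward time, and the intercept solves a scalar linear equation with positive damping.

**Lemma 3.** If $q_i<1/3$ for all $i$, then on $\Omega$

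$$p_i>\mu,\qquad r_i\le\tfrac12\mu\quad(i\in N),\qquad r\le\tfrac32\mu .$$

*Proof.*

**Step 1: a comparison rule.** By (7) and (8), the function $g=\lambda-\mu$ satisfies

$$\mathcal Ag+K\lambda g'+K\mu'g=\tfrac13D' .$$

Lemma 1 with the drift $f^{\pi_0}$ gives $\mu\le\lambda$ on $\Omega$, and by continuity also at $z=\underline z(t)$. Hence the drift $f^\mu=B-\delta z-K\mu$ is inward. We use this drift in the rest of the proof. In particular, (8) gives $\mu\ge0$ on $\Omega$.

For an affine $g$ we have

$$\mathcal Ag+Kgg'-\tfrac23D'=\mathcal A(g-\mu)+K\mu(g-\mu)'+Kg'\cdot(g-\mu). \tag{9}$$

So if $g'\ge0$ and the left side of (9) has a constant sign on $\Omega$, then $g-\mu$ has that sign by Lemma 1.

**Step 2: the bound on $p_i$.** Lemma 2 gives

$$0\le r_i\le\frac{q_i}{1-q_i}\,p_i\le\tfrac12p_i, \tag{10}$$

and the same inequalities hold for the slopes. Thus $(r_ip_i)'\le p_ip_i'$, and (6) yields

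$$\mathcal Ap_i+Kp_ip_i'\ge(1-q_i)D' .$$

Since $1-q_i>2/3$, (9) and the strict part of Lemma 1 give $p_i>\mu$.

**Step 3: the bound on $r_i$.** This is trivial if $q_i=0$. Otherwise, the number $\bar k_i(1-q_i)/q_i$ is at least $k_i$ because $i$ is not dominant, and at least $2\bar k_i$ because $q_i<1/3$. By (10),

$$\bar k_i(r_ip_i)'\ge2\bar k_i\frac{1-q_i}{q_i}\,r_ir_i'\ge(k_i+2\bar k_i)\,r_ir_i' .$$

Now (5) gives $\mathcal Ar_i+2Kr_ir_i'\le\tfrac13D'$. Applying (9) to $g=2r_i$, we obtain $2r_i\le\mu$.

**Step 4: the bound on $r$.** Step 2 gives $(r_ip_i)'\ge(r_i\mu)'$, and Step 3 gives $(r_i\mu)'\le\mu\mu'$. Therefore

$$\sum_i\bar k_i(r_ip_i)'\ge K(r\mu)'-\sum_ik_i(r_i\mu)'\ge K(r\mu)'-K\mu\mu' .$$

Sum (5) over $i$ and drop the non-negative terms $k_ir_ir_i'$. This gives

$$\mathcal Ar+K(r\mu)'\le D'+K\mu\mu' .$$

By (8), the function $g=\tfrac32\mu-r$ then satisfies

$$\mathcal Ag+K\mu g'+K\mu'g\ge\tfrac12K\mu\mu'\ge0,$$

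and Lemma 1 gives $g\ge0$. ∎

## 4. Dynamics of the state with a short sensitive season

Fix $T>0$. In this section $B$ has period $T$, and the period of the calendars is a multiple of $T$. The interval $[jT,(j+1)T)$ is called *cycle* $j$.

Fix $\sigma\in(0,T)$ and $\delta_1>0$. For positive parameters $\theta,\eta,\varepsilon,\delta_2$, consider the $T$-periodic environment with $z_0=0$ and

$$\delta(t)=\begin{cases}\delta_1,&t\in[0,\sigma),\\ \delta_2,&t\in[\sigma,T),\end{cases}\qquad D(t,z)=\begin{cases}\dfrac{\theta}{2\varepsilon}(z-\bar z)^2,&t\in[\sigma-\varepsilon,\sigma),\\[4pt]0,&\text{elsewhere in }[0,T).\end{cases} \tag{11}$$

Here

$$\bar z=\int_0^\sigma e^{-\delta_1(\sigma-s)}B(s)\,ds-\eta$$

is a harmless level, which the unabated stock exceeds by $\eta$ at time $\sigma$.

### 4.1. The deadline game

The *deadline game* of cycle $j$ is played on $[0,\sigma]$, with the calendars of that cycle and decay rate $\delta_1$. It has no running damage, and player $i$ pays $\tfrac12q_i\theta(z(\sigma)-\bar z)^2$ at the end. Put

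$$y=e^{-\delta_1(\sigma-t)}z+\int_t^\sigma e^{-\delta_1(\sigma-s)}B(s)\,ds-\bar z,\qquad \tau=\int_t^\sigma e^{-(\rho+2\delta_1)(\sigma-s)}ds .$$

Thus $y$ is the excess that would remain at the deadline without further abatement. The variable $\tau\in[0,\bar\tau]$ measures the time left, with $\tau=\bar\tau$ at $t=0$.

Substitution into (1) shows that the equilibrium under $\pi$ is $\hat V_S=\tfrac12e^{-\rho(\sigma-t)}x_S(\tau)y^2$, where

$$\frac{dx_S}{d\tau}=-c_Sx_S^2-2x_S\sum_{R\ne S}c_Rx_R,\qquad x_S(0)=\theta. \tag{12}$$

In particular $0<x_S\le\theta$. Along equilibrium play,

$$\frac{dy}{d\tau}=y\sum_Rc_Rx_R. \tag{13}$$

Let $\mathcal K_S(\tau)$ be the integral of $k_S$ over $[0,\tau]$ in the new time variable. Under cooperation, $x_N=1/(\theta^{-1}+\mathcal K_N)$. Along the cooperative path from $z(0)=0$, the product $x_Ny$ is the constant $\Lambda=\eta\,x_N(\bar\tau)$.

Let $w^\pi_{S,j}(t)$ be the value of $q_S\hat V_S$ at time $t$ on this cooperative path, and write $w_{N,j}=w_{N,j}^{\pi_0}$. Then

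$$w_{N,j}(t)=\tfrac12e^{-\rho(\sigma-t)}\Lambda^2\big(\theta^{-1}+\mathcal K_N(\tau)\big),\qquad \frac{w^\pi_{S,j}(t)}{w_{N,j}(t)}=\frac{q_Sx_S(\tau)}{x_N(\tau)} . \tag{14}$$

The cost that player $i$ itself incurs along the cooperative path is

$$\hat J_{i,j}=\tfrac12e^{-\rho\sigma}\Lambda^2\big(q_i\theta^{-1}+\mathcal K_{\{i\}}(\bar\tau)\big). \tag{15}$$

The next lemma says that, when damage is steep, the block of a player who is dominant just before the deadline is left to do all the abatement.

**Lemma 4.** Suppose that on some interval $[\sigma-\ell,\sigma]$, $\ell>0$, the capacities are constant and player $d$ is dominant. Let $H$ be the block of $\pi$ containing $d$. Then, as $\theta\to\infty$,

$$q_Hx_H\to1/\mathcal K_H,\qquad x_S\to0\quad(S\ne H),$$

uniformly on $[\tau_1,\bar\tau]$ for every $\tau_1>0$.

*Proof.* Let $[0,\tau_0]$ correspond to $[\sigma-\ell,\sigma]$. We may assume $\tau_1\le\tau_0$. On this interval,

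$$c_H\ge c_{\{d\}}>c_{N\setminus\{d\}}\ge c_S\qquad(S\ne H).$$

Put $\Pi(\psi)=\prod_{R\in\pi}(1-c_R\psi)$, and define $\psi(\tau)\in[0,1/c_H)$ by $\int_0^\psi\Pi^{-2}=\theta\tau$. Logarithmic differentiation shows that the solution of (12) on $[0,\tau_0]$ is

$$x_S=\frac{\theta\,\Pi(\psi)^2}{1-c_S\psi}. \tag{16}$$

For fixed $\tau>0$ we have $\psi\to1/c_H$ as $\theta\to\infty$. So for $S\ne H$ the ratio $x_S/x_H=(1-c_H\psi)/(1-c_S\psi)$ lies in $(0,1]$ and tends to zero. By (12),

$$\frac{d}{d\tau}\frac1{x_H}=c_H+2\sum_{S\ne H}c_S\frac{x_S}{x_H}.$$

Dominated convergence gives $x_H(\tau_1)\to1/(c_H\tau_1)$, and hence $x_S(\tau_1)\to0$.

On $[\tau_1,\bar\tau]$, the solution of (12) with these limiting data is $x_H=1/(q_H\mathcal K_H)$ and $x_S=0$. Continuous dependence on initial data completes the proof. ∎

### 4.2. The periodic game

Let $z^*$ be the cooperative trajectory. Let $J_i(t)$ be the cost that player $i$ itself incurs along $z^*$ after date $t$, discounted to $t$. A *switching path* is a solution of $\dot z=f^{\pi(t)}(t,z)$ for some measurable choice of structures $\pi(t)$. Put

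$$\chi(t)=\min\Big\{1,\frac{\max\{\sigma-t,0\}}{\varepsilon}\Big\},\qquad \Phi^\pi_{S,j}=\sum_{l\ge1}e^{-\rho lT}w^\pi_{S,j+l}(0),$$

and extend $w^\pi_{S,j}$ by zero to $(\sigma,T)$.

**Lemma 5.** Fix $\theta$, and fix $\eta$ so small that $\bar z>0$ and $\theta\eta<\min_{i,t}\xi_ib_i/k_i$. For all sufficiently small $\varepsilon$ and sufficiently large $\delta_2$, the environment (11) has the following properties.

(a) Every coalition structure has exactly one equilibrium.

(b) The environment is regular, and $0<v_i\le b_i$ along every switching path from $z_0$.

(c) As $\varepsilon\to0$ and $\delta_2\to\infty$, uniformly in $j\ge0$ and $t\in[0,T)$,

$$C^\pi_S\big(jT+t,z^*(jT+t)\big)=\chi(t)\,w^\pi_{S,j}(t)+e^{\rho t}\Phi^\pi_{S,j}+o(1), \tag{17}$$

$$J_i(jT)=\sum_{l\ge0}e^{-\rho lT}\hat J_{i,j+l}+o(1). \tag{18}$$

*Proof.* All constants below are independent of $\varepsilon$ and of large $\delta_2$.

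**Existence and uniqueness.** By (3) and (4), every equilibrium satisfies

$$0\le X_S(t)\le\int_t^\infty e^{-\rho(s-t)}\gamma(s)\,ds\le\frac{\theta}{1-e^{-\rho T}} .$$

The same bounds hold for the solution of the $X$-equations with zero data at any finite horizon. On this cube the quadratic terms have a Lipschitz constant $L$. By Gronwall's inequality, the distance between two such solutions at time $t$ is at most $\exp\int_t^{s}(L-\delta)$ times their distance at any later time $s$.

If $\delta_2(T-\sigma)\ge(L+1)T$, this factor is at most $e^{(L+1)T}e^{-(s-t)}$. So the finite-horizon solutions converge, and their limit is the only solution in the cube.

Given $X$, the equations for $Y$ are linear. After enlarging $L$, their backward propagator obeys the same bound. Their forcing terms $\alpha+BX_S$ have bounded $L^1$-norm over a period. So there is a unique bounded solution, and $Y=O(1)$. The scalar equations for $W$ then have unique bounded solutions, and $W=O(1)$. This proves (a).

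**The second season.** From now on, $t$ is the time since the start of cycle $j$. A superscript $+$ denotes the value at the start of cycle $j+1$.

Since $X\ge0$ and $Y=O(1)$, every switching path with $|z(0)|\le\eta$ satisfies $d|z|/dt\le-\delta|z|+O(1)$. Thus $z=O(1)$, and on $[\sigma,T]$

$$z=O\big(e^{-\delta_2(t-\sigma)}+\delta_2^{-1}\big).$$

In particular, $z=o(1)$ at the start of every cycle after the first. On the same interval, (3) gives

$$X_S=O\big(e^{-\delta_2(T-t)}\big),\qquad Y_S=e^{-\delta_2(T-t)}Y_S^++O(\delta_2^{-1}),\qquad W_S=e^{-\rho(T-t)}W_S^++o(1).$$

Hence, along these paths and uniformly on $[\sigma,T]$,

$$V_S=e^{-\rho(T-t)}W_S^++o(1),\qquad P_S=e^{-\delta_2(T-t)}Y_S^++o(1). \tag{19}$$

**The first season.** Integrate (3) backward from $\sigma$. On $[\sigma-\varepsilon,\sigma]$, all terms other than $\gamma,\alpha,\beta$ are bounded, so there

$$V_S=\tfrac12\chi(t)\theta(z-\bar z)^2+e^{-\rho(T-t)}W_S^++o(1).$$

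On $[0,\sigma-\varepsilon]$, the equations are those of the deadline game. By continuous dependence,

$$V_S=\chi(t)\hat V_S+e^{-\rho(T-t)}W_S^++o(1)\qquad\text{on }[0,\sigma], \tag{20}$$

uniformly and coefficient by coefficient. Setting $t=z=0$ gives

$$q_SW_S(jT)=w^\pi_{S,j}(0)+e^{-\rho T}q_SW_S^++o(1).$$

Iterating this relation, we obtain $e^{-\rho T}q_SW_S^+=\Phi^\pi_{S,j}+o(1)$.

The path $z^*$ starts each cycle at $o(1)$ and has bounded speed on $[\sigma-\varepsilon,\sigma]$. By (20), it converges uniformly on $[0,\sigma]$ to the cooperative path of the deadline game. Now (19) and (20) give (17).

The running cost of player $i$ along $z^*$ is $\tfrac12k_i\lambda^2+q_iD$. By (19) and (20), its discounted integral over cycle $j$ is $\hat J_{i,j}+o(1)$. This gives (18).

**Regularity and admissibility.** Take a switching path with $-\eta/2\le z(0)\le0$. At the start of every cycle, $\eta/2\le y\le\eta+o(1)$. By (20), $y$ satisfies (13) up to an error $o(1)$ on $[0,\sigma-\varepsilon]$, and it changes by $O(\varepsilon)$ on $[\sigma-\varepsilon,\sigma]$. Since $0\le\sum_Rc_Rx_R\le\theta\max K$, we get

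$$\tfrac12\eta\, e^{-\theta\sigma\max K}-o(1)\le y\le\eta+o(1)\qquad\text{on }[0,\sigma]. \tag{21}$$

During the sensitive season, $z-\bar z=y+o(1)>0$. So $D'\ge0$ along the path.

The solution of $\dot{\underline z}=\min_\pi f^\pi(t,\underline z)$ with $\underline z(0)=-\eta/2$ is such a path. Hence the environment is regular, and every $f^\pi$ is inward.

By (2) and Lemma 1, $P_S>0$ on $\Omega$. By (19)–(21), $P_S\le\theta\eta+o(1)$ along switching paths from $z_0$. Therefore $0\le u_i=k_iq_SP_S<\xi_ib_i$, which proves (b). ∎

## 5. Stability of cooperation

### 5.1. The criterion

The *surplus of cooperation* is

$$SC=\sum_{i\in N}C_{\{i\}}^{\pi_i}-C_N .$$

We write $SC(t)$ and $C_S^\pi(t)$ for the values at $(t,z^*(t))$.

**Definition 3.** An *allocation* at date $t$ is a vector $\zeta\in\mathbb R^n$ with $\sum_i\zeta_i=C_N(t)$.

(a) The *sustainably-cooperative optimality principle* $Z(t)$ is the set of allocations with $\zeta_i\le C_{\{i\}}^{\pi_i}(t)$ for all $i$.

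(b) An allocation is *coalitionally stable* if $\sum_{i\in S}\zeta_i<C_S^\pi(t)$ for all $\pi\ne\pi_0$ and all $S\in\pi$.

Part (a) is the principle of Wu et al. (2025), written for costs. It is non-empty exactly when $SC(t)\ge0$, a condition known in static games as potential internal stability (Carraro et al., 2006).

Part (b) is a strict form of the optimistic core (see Kóczy, 2018): every group loses by leaving, however the others regroup. It implies $\zeta\in Z(t)$ and $SC(t)>0$.

**Lemma 6.** For any equilibria under $\pi_0,\dots,\pi_n$,

$$\rho\,SC-\partial_tSC-f^{\pi_0}SC'=-\frac K2(\lambda-r)^2-\frac12\sum_{j\in N}\sum_{i\ne j}k_jr_i\,(2p_i-r_j-r). \tag{22}$$

*Proof.* Apply (1) to each term of $SC$. The damage terms cancel because $\sum_iq_i=1$, and the left side equals

$$K\lambda r-\tfrac12K\lambda^2-\sum_i\big(\tfrac12k_ir_i^2+\bar k_ir_ip_i\big)=-\frac K2(\lambda-r)^2+\frac12\sum_jk_j\Big(r^2-r_j^2-2\sum_{i\ne j}r_ip_i\Big).$$

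Now use $r^2-r_j^2=(r+r_j)\sum_{i\ne j}r_i$. ∎

**Theorem 1.** Suppose that $q_i<1/3$ for all $i$ and that no player is ever dominant. Then $SC<0$ on $\Omega$ in every regular environment. In particular, $Z(t)=\emptyset$ for all $t\ge0$.

*Proof.* By Lemma 3, on $\Omega$ we have

$$2p_i-r_j-r>2\mu-\tfrac12\mu-\tfrac32\mu=0 .$$

By Lemma 2, $r_i\ge0$, with strict inequality when $q_i>0$. So the right side of (22) is negative on $\Omega$. Cooperative paths starting in $\Omega$ stay there, and (4) gives $SC<0$. ∎

**Theorem 2.** Let $\rho>0$ and the shares be arbitrary, and let the calendars have period $T$. Suppose that some player is dominant at some date. Then there is an environment of the form (11), with properties (a) and (b) of Lemma 5, in which a coalitionally stable allocation exists at every date $t\ge0$.

*Proof.* Choose $\sigma\in(0,T)$ in the interior of an interval on which the capacities are constant and some player $d$ is dominant. All cycles are alike, so we drop the index $j$. Put

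$$\nu=\min_{i,t}\frac{k_i(t)}{K(t)},\qquad \Delta=\frac{\nu e^{-\rho T}}{1-e^{-\rho T}},\qquad w=w_N(0).$$

Let $\pi\ne\pi_0$, and let $H$ be its block containing $d$. Since $H\ne N$,

$$\frac{\mathcal K_N}{\mathcal K_H}\ge\frac1{1-\nu}>1+\nu .$$

By (14) and Lemma 4, we can choose first a small $\tau_1\in(0,\bar\tau)$ and then a large $\theta$ such that, for all these $\pi$,

$$w_N(t)\le\tfrac12\Delta w\quad\text{if }\tau\le\tau_1,\qquad w_H^\pi(t)\ge(1+\nu)w_N(t)\quad\text{if }\tau\ge\tau_1. \tag{23}$$

These inequalities do not depend on $\eta$, which we now fix as in Lemma 5.

The second inequality at $t=0$ gives $\Phi_H^\pi-\Phi_N^{\pi_0}\ge\Delta w$. The two inequalities together give $w_H^\pi(t)-w_N(t)\ge-\tfrac12\Delta w$ for all $t$. By (17), for small $\varepsilon$ and large $\delta_2$,

$$C_H^\pi(t)-C_N(t)\ge\tfrac14\Delta w\qquad\text{for all }t\ge0. \tag{24}$$

Define the allocation

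$$\zeta_i=-\frac{\Delta w}{4n}\quad(i\ne d),\qquad \zeta_d=C_N(t)+\frac{(n-1)\Delta w}{4n}.$$

A block without $d$ is charged a negative amount, whereas its cost after leaving is non-negative because $D\ge0$. A block $H\ne N$ containing $d$ is charged less than $C_N(t)+\tfrac14\Delta w$, hence less than $C_H^\pi(t)$ by (24). ∎

Theorems 1 and 2 give the criterion.

**Theorem 3.** Fix $\rho>0$, periodic calendars, and shares with $q_i<1/3$ for all $i$. The following are equivalent.

1. In some regular environment, $Z(t)\ne\emptyset$ at some date.
2. In some regular environment, a coalitionally stable allocation exists at every date.
3. $k_i(t)/K(t)+q_i>1$ for some player $i$ and some date $t$.

Condition 3 involves neither the discount rate nor the length of the season of dominance.

For example, take $n\ge4$ identical players whose capacity alternates between $k^-$ and $k^+>(n-1)^2k^-$. If their seasons coincide, cooperation fails in every regular environment. If one calendar is delayed by an arbitrarily small lag, that player is briefly dominant, and condition 2 holds.

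**Remark 2.** For linear damage, $r_i=q_ih$, $p_i=(1-q_i)h$ and $\lambda=h$. So (22) gives

$$SC(t)=\frac12\int_t^\infty e^{-\rho(s-t)}h(s)^2\sum_j\sum_{i\ne j}k_j(s)\,q_i\,(2q_i+q_j-1)\,ds. \tag{25}$$

For three identical players this vanishes, although none of them is dominant. Hence the hypothesis $q_i<1/3$ in Theorems 1 and 3 cannot be weakened to $q_i\le1/3$. Formula (25) also shows that, with linear damage and constant calendars, the sign of the surplus does not depend on the seasons.

### 5.2. Cooperation without transfers

In the proof of Theorem 2, one player pays for everybody. This is unnecessary when patient players are dominant in turn.

Call the players *identical up to rotation* if $q_i=1/n$, the calendar of player 1 has period $nT$, and the calendar of player $i$ is that of player 1 delayed by $(i-1)T$. As before, $\nu=\min_{i,t}k_i/K$.

**Theorem 4.** Let $n\ge2$.

(a) Suppose that the players are identical up to rotation, that some player is dominant at some date, and that $\rho nT<\ln(1+\nu)$. Then there is an environment of the form (11), with properties (a) and (b) of Lemma 5, in which the allocation $\zeta_i=J_i(t)$ is coalitionally stable at every date. This allocation involves no transfers.

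(b) For every $M>0$, the calendars, the discount rate and the environment in (a) can be chosen so that the total cost at date $0$ under the structure $\{\{1\},\dots,\{n\}\}$ exceeds $M\,C_N(0)$.

*Proof.* (a) The functions $B$ and $K$ have period $T$. So $\Lambda$ and $w=w_{N,j}(0)$ do not depend on $j$.

Choose $\sigma$ so that Lemma 4 applies in some cycle. By rotation it applies in every cycle $j$, with a dominant player $d(j)$ such that $d(j+1)\equiv d(j)+1 \pmod n$. As in (23), for large $\theta$ we have

$$w_{S,j}^\pi(0)\ge(1+\nu)w\qquad\text{whenever } d(j)\in S\in\pi,\ \pi\neq\pi_0 .$$

Any $n$ consecutive cycles include $|S|$ cycles with $d(j)\in S$. Fix $\eta$ as in Lemma 5. Then (17) gives, for $t\in[0,T)$,

$$C_S^\pi(jT+t)\ge e^{\rho t}\,\frac{|S|\,w}{1-e^{-\rho nT}}\,(1+\nu)e^{-\rho nT}-o(1).$$

By (15) and rotation, the sum of $\hat J_{i,j}$ over any $n$ consecutive cycles equals $w$. Running costs are non-negative, so (18) gives

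$$\sum_{i\in S}J_i(jT+t)\le e^{\rho t}\sum_{i\in S}J_i(jT)\le e^{\rho t}\,\frac{|S|\,w}{1-e^{-\rho nT}}+o(1).$$

Since $(1+\nu)e^{-\rho nT}>1$, the claim follows for small $\varepsilon$ and large $\delta_2$.

(b) Take $T=\delta_1=1$, $\sigma=1/2$, $\xi_i=b_i=1$, and for $\ell\in(0,1/2)$

$$k_1(t)=\begin{cases}\ell,&t\in[0,\tfrac12-\ell),\\ n^2,&t\in[\tfrac12-\ell,1),\\ 1,&t\in[1,n).\end{cases}$$

Player 1 is dominant on $[\tfrac12-\ell,1)$, because $n^2>(n-1)^2$. For every $\rho\le1$ and in every cycle,

$$\mathcal K_{\{d(j)\}}(\bar\tau)\le(1+n^2)\ell,\qquad \mathcal K_N(\bar\tau)\ge\tfrac12(n-1)e^{-3/2}.$$

Choose $\ell$ so that the second bound exceeds $M+1$ times the first. Then choose $\rho\le1$ with $\rho n<\ln(1+\nu)$.

Let $\pi$ be the partition into singletons. By (14) and Lemma 4, $w^\pi_{\{d(j)\},j}(0)\ge(M+1)w$ in every cycle when $\theta$ is large. By (17) at date $0$, the total cost under $\pi$ is at least $(M+1)w/(1-e^{-\rho})-o(1)$, whereas $C_N(0)=w/(1-e^{-\rho})+o(1)$. ∎

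If $n\ge4$ and the same players follow their common calendar without delays, Theorem 1 applies. Then even transfers cannot sustain their cooperation in any regular environment.

### 5.3. Time-consistency

An *imputation distribution procedure* (IDP) is a flow of charges $\omega(t)\in\mathbb R^n$. The principle $Z$ is *time-consistent from $t_0$* if $Z(t_0)\neq\emptyset$ and every element of $Z(t_0)$ equals $\zeta(t_0)$ for an IDP satisfying

$$\zeta(t):=\int_t^\infty e^{-\rho(s-t)}\omega(s)\,ds\in Z(t)\qquad(t\ge t_0).$$

It is *strongly time-consistent from $t_0$* (Petrosyan, 1993) if this IDP can be chosen so that, in addition,

$$\int_{t_0}^te^{-\rho(s-t_0)}\omega(s)\,ds+e^{-\rho(t-t_0)}Z(t)\subseteq Z(t_0)\qquad(t\ge t_0). \tag{26}$$

**Proposition 1.** Suppose that $SC(t)>0$ for all $t$, as in Theorems 2 and 4. Then $Z$ is time-consistent from every date. It is strongly time-consistent from $t_0$ if and only if

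$$e^{-\rho t}SC(t)\le e^{-\rho t_0}SC(t_0)\qquad\text{for all } t\ge t_0 .$$

Such a date $t_0$ exists.

*Proof.* Let $\mathbf C(t)=(C_{\{i\}}^{\pi_i}(t))_{i\in N}$, and let $\Sigma$ be the unit simplex. Then $Z(t)=\mathbf C(t)-SC(t)\Sigma$.

For $\psi\in\Sigma$, put $\zeta(t)=\mathbf C(t)-SC(t)\psi$ and use the IDP $\omega=\rho\zeta-\dot\zeta$ of Petrosjan and Zaccour (2003). This proves time-consistency.

Write $E=e^{-\rho(t-t_0)}SC(t)$. For this IDP, the left side of (26) consists of the points

$$\mathbf C(t_0)-\big(SC(t_0)-E\big)\psi-E\tilde\psi,\qquad\tilde\psi\in\Sigma .$$

They lie in $Z(t_0)$ if $E\le SC(t_0)$. Conversely, for any IDP, comparing diameters in (26) gives $E\le SC(t_0)$.

Finally, $e^{-\rho t}SC(t)$ is continuous, positive and tends to zero, so it attains its maximum. ∎

**Remark 3.** Consider the three-player model of Wu et al. (2025) with interior controls. There $q_3=0$, and the double sum in (25) equals

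$$k_1q_2^2+k_2q_1^2+k_3(q_1-q_2)^2>0 .$$

So $e^{-\rho t}SC(t)$ is positive and decreasing. Their principle is therefore always non-empty, and strongly time-consistent from every date. This differs from their Proposition 1 and from the end of their Section 5.2.

The proof of that proposition uses $\int_t^\infty e^{-\rho s}g\,ds=e^{-\rho t}\int_0^\infty e^{-\rho s}g\,ds$ for periodic $g$, which in general holds only when $t$ is a multiple of the period. The argument against strong time-consistency treats a deviation at a later date as the continuation of a deviation at date $0$.

## 6. Numerical illustration

Consider the deadline game of four players with $q_i=1/4$ and $\mathcal K_{\{i\}}(\bar\tau)=1$. Costs are measured in units of $\tfrac12e^{-\rho\sigma}\eta^2$, so that block $S$ pays $q_Sx_S(\bar\tau)$. Cooperation costs $\theta/(1+4\theta)$, whatever the timing of the capacities.

With *synchronized* calendars the capacities are constant, and the costs follow from (16).

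With *staggered* calendars the players can abate one after another. This is the limit in which off-season capacity tends to zero. During the turn of a member of $S$, equation (12) divides $x_S$ by $1+q_Sx_S$ and divides every other $x_R$ by the square of that number.

| $\theta$ | Cooperation | Synchronized: sum of the four free-rider costs | Staggered: free-rider cost of the last mover | Staggered: total noncooperative cost |
|---|---|---|---|---|
| 12 | 0.245 | 0.020 | 0.104 | 0.631 |
| 36 | 0.248 | 0.007 | 0.275 | 0.763 |
| 76 | 0.249 | 0.004 | 0.466 | 0.851 |
| $\infty$ | 0.250 | 0 | 1 | 1 |

Over this range, steeper damage makes free riding almost costless when calendars are synchronized. When they are staggered, it has the opposite effect on the last mover. At $\theta=36$, this player would already rather pay the whole cooperative cost than leave, and cooperation saves about two thirds of the noncooperative cost.

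## 7. Conclusion

For the seasonal linear-quadratic game with affine feedback strategies and damage shares below $1/3$, we have determined exactly which groups of players can sustain full cooperation in some regular environment. They are the groups in which somebody is dominant in some season. Without such a player, even individual deviations cannot be deterred. With one, a suitable environment deters all coalitional deviations at all dates, and if identical patient players are dominant in turn, no transfers are needed.

The positive results assert the existence of an environment and do not classify a given one. That classification remains open, as do the corresponding criteria for larger damage shares and for coalitions smaller than $N$.

## References

Barrett, S. (1994). Self-enforcing international environmental agreements. *Oxford Economic Papers*, 46, 878–894.

Barrett, S. (2013). Climate treaties and approaching catastrophes. *Journal of Environmental Economics and Management*, 66, 235–250.

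Battaglini, M. and Harstad, B. (2016). Participation and duration of environmental agreements. *Journal of Political Economy*, 124, 160–204.

Carraro, C., Eyckmans, J. and Finus, M. (2006). Optimal transfers and participation decisions in international environmental agreements. *Review of International Organizations*, 1, 379–396.

Carraro, C. and Siniscalco, D. (1993). Strategies for the international protection of the environment. *Journal of Public Economics*, 52, 309–328.

Fanokoa, P. S., Telahigue, I. and Zaccour, G. (2011). Buying cooperation in an asymmetric environmental differential game. *Journal of Economic Dynamics and Control*, 35, 935–946.

Fershtman, C. and Nitzan, S. (1991). Dynamic voluntary provision of public goods. *European Economic Review*, 35, 1057–1067.

Finus, M. and McGinty, M. (2019). The anti-paradox of cooperation: Diversity may pay! *Journal of Economic Behavior and Organization*, 157, 541–559.

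Grabisch, M., Parilina, E., Rusinowska, A. and Zaccour, G. (2026). Formation of international environmental agreements and payoff allocation. arXiv:2610.35443.

Gromov, D., Bondarev, A. and Gromova, E. (2022). On periodic solution to control problem with time-driven switching. *Optimization Letters*, 16, 2019–2031.

Karp, L. and Simon, L. (2013). Participation games and international environmental agreements: A non-parametric model. *Journal of Environmental Economics and Management*, 65, 326–344.

Kóczy, L. Á. (2018). *Partition Function Form Games*. Springer.

Kováč, E. and Schmidt, R. C. (2021). A simple dynamic climate cooperation model. *Journal of Public Economics*, 194, 104329.

Petrosjan, L. and Zaccour, G. (2003). Time-consistent Shapley value allocation of pollution cost reduction. *Journal of Economic Dynamics and Control*, 27, 381–398.

Petrosyan, L. A. (1993). Strongly time-consistent differential optimality principles. *Vestnik St. Petersburg University: Mathematics*, 26(4), 40–46.

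Rubio, S. J. and Casino, B. (2005). Self-enforcing international environmental agreements with a stock pollutant. *Spanish Economic Review*, 7, 89–109.

Su, S. and Parilina, E. M. (2023). Can partial cooperation between developed and developing countries be stable? *Operations Research Letters*, 51, 370–377.

Varian, H. R. (1994). Sequential contributions to public goods. *Journal of Public Economics*, 53, 165–186.

Wu, Y., Tur, A. and Ye, P. (2025). Sustainable cooperation on the hybrid pollution-control game with heterogeneous players. arXiv:2504.12059.
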